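# Precise Performance Analysis of the LASSO under Matrix Uncertainties, for an Arbitrary Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal $x_0\in\mathbb R^n$ from $y=Hx_0+z\in\mathbb R^m$ when the LASSO is run with a corrupted copy of $H$. Alrashdi, Ben Atitallah, Al-Naffouri and Alouini found the limiting mean squared error when both $H$ and the corruption have iid Gaussian entries. We determine the mean squared error and the support recovery rates for every deterministic $H$ of bounded operator norm. The errors in the matrix are independent and may have unequal variances. Under a delocalization condition, which holds for every $H$ when the signal amplitudes and the noise are Gaussian, they may have any laws with bounded fourth moments. As $m$ and $n$ grow proportionally, the LASSO solution can be coupled with a randomly perturbed elastic net that uses the uncorrupted matrix. For equal variances this elastic net is specified by four scalars. The known formula is a special case.

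## 1. Introduction

The LASSO [1] is the standard convex estimator of a sparse vector $x_0$ from measurements $y=Hx_0+z$. A receiver that holds only a corrupted copy $A$ of $H$ computes

$$\hat x\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1. \tag{1}$$

Early guarantees for $\ell_1$ methods give the order of the error under conditions of restricted eigenvalue type, for exact [2] and corrupted matrices [3, 4]. Exact asymptotics for iid Gaussian matrices came from approximate message passing [5] and the Convex Gaussian Min-max Theorem (CGMT) [6, 7]. They have since been made non-asymptotic [8]. They have also been extended to correlated Gaussian rows [9], non-Gaussian random designs [10, 11, 12], and rotationally invariant matrices and their universality class [13, 14].

For an uncertain matrix, Alrashdi et al. [15] took $A=\gamma H+\epsilon\Omega$ with $\gamma^2+\epsilon^2=1$, where $H$ and $\Omega$ have iid $\mathcal N(0,1/n)$ entries. They obtained the limits of the mean squared error and of the support recovery rates. Later analyses of the box-elastic net [16] and of a robust LASSO [17] keep an iid Gaussian matrix. Often, however, $H$ is fixed by design or by physics, and only the error is random.

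For quadratic penalties, a fixed matrix plus independent noise can be handled by random matrix theory [18]; see also [19] for centered matrices with unequal variances. It is also well known that averaging the objective over such noise produces a ridge penalty [20], and hence an elastic net in the case of (1) [21]. In the proportional regime that averaging does not give the right answer (Section 4.1).

In this work we give a precise analysis of (1) with no statistical model for $H$. The matrix may have low rank or repeated columns, and $\lambda$ is any positive constant. To our knowledge, this is the first such analysis. The main difficulty is that (1) is not strongly convex and $H$ need supply no curvature. We prove that the uncertainty always supplies it.

## 2. Problem Setup

### 2.1 Performance Metrics

**Mean squared error.** We write $\mathrm{MSE}=\frac1n\|\hat x-x_0\|^2$.

**Support recovery.** Let $S_0$ be the support of $x_0$ and let $k=|S_0|$. For a threshold $\xi\ge0$, put

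$$\Phi_{\xi,\rm on}(\hat x)=\frac1k\sum_{j\in S_0}1_{\{|\hat x_j|>\xi\}},\qquad \Phi_{\xi,\rm off}(\hat x)=\frac1{n-k}\sum_{j\notin S_0}1_{\{|\hat x_j|\le\xi\}}.$$

The value $\xi=0$, which is excluded in [15], concerns the actual support of $\hat x$.

### 2.2 Working Assumptions

We consider a sequence of problems, indexed by $n$, of the form

$$A=M+W,\qquad y=Ax_*+w, \tag{2}$$

where $M$, $x_*$, $w$ and the target $x_0$ are deterministic. The uncertainty model with a fixed $H$ is

$$M=\gamma H,\qquad W=\epsilon\Omega,\qquad x_*=0,\qquad w=y=Hx_0+z.$$

The vector $x_*$ lets us also recover the formula of [15] (Section 4.3). Random data independent of $W$ are handled by conditioning. For a constant $K\geq 1$ we assume:

* **(A1)** $m/n$, $\lambda$ and $\|w\|^2/n$ lie in $[1/K,K]$. Also $\|M\|\le K$ and $\|x_0\|^2,\|x_*\|^2\le Kn$.
* **(A2)** The $W_{ij}$ are independent and centered. Their variances $s_{ij}$ satisfy $1/K\le ns_{ij}\le K$, and $\mathbb EW_{ij}^4\le K/n^2$.

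The law of $W_{ij}$ may depend on $H$. Examples are subtractively dithered quantization of $H$, and random erasure of the entries of a partial Hadamard matrix.

### 2.3 Notation

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. The symbol $\circ$ is the entrywise product, and squares and roots of vectors are entrywise. The $j$th column of $M$ is $M_j$, and $\mathbf e_l$ is a coordinate vector. Soft thresholding is $\eta(t;\lambda)=\mathrm{sign}(t)(|t|-\lambda)_+$. Positive constants $c,C$ depend only on $K$, and further dependence is shown by subscripts.

## 3. Main Results

Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. For $a,q\in(0,\infty)^n$, $p\in(0,\infty)^m$ and $b\in[0,\infty)^m$, define the *equivalent elastic net*

$$\tilde x=\arg\min_x\ \sum_i\frac{\big(w+\sqrt p\circ g-M(x-x_*)\big)_i^2}{2(1+b_i)}+\sum_j\frac{a_j}2(x-x_*)_j^2-(\sqrt q\circ h)^Tx+\lambda\|x\|_1. \tag{3}$$

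Its scaled residual is $\tilde u_i=(w+\sqrt p\circ g-M(\tilde x-x_*))_i/(1+b_i)$. The parameters are required to satisfy

$$\begin{aligned}p_i&=\sum_js_{ij}\,\mathbb E(\tilde x-x_*)_j^2,& q_j&=\sum_is_{ij}\,\mathbb E\tilde u_i^2,\\ a_j&=\sum_is_{ij}\frac{\mathbb E[g_i\tilde u_i]}{\sqrt{p_i}},& b_i&=\sum_js_{ij}\frac{\mathbb E[h_j\tilde x_j]}{\sqrt{q_j}}.\end{aligned}\tag{4}$$

The last assumption concerns the solution of (4), and is void for Gaussian errors.

* **(A3)** Either $W$ is Gaussian, or the entries of $\mathbb E\tilde x-x_*$ and $\mathbb E\tilde u$ that exceed $n^{1/15}$ in absolute value have sum of squares $o(n)$.

**Theorem 1 (LASSO MSE).** *Under (A1) and (A2), the system (4) has exactly one solution. If (A3) also holds, then $W$ and $(g,h)$ can be coupled so that, for any choice of minimizer in (1),*

$$\frac1n\|\hat x-\tilde x\|^2\xrightarrow{P}0.$$

*Moreover,*

$$\frac1n\|\hat x-x_0\|^2-\frac1n\mathbb E\|\tilde x-x_0\|^2\xrightarrow{P}0.$$

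**Theorem 2 (Probability of support recovery).** *Assume (A1)–(A3). Under the same coupling, $\mathrm{sign}(\hat x_j)=\mathrm{sign}(\tilde x_j)$ for all but $o_P(n)$ indices $j$. If $k/n\to\kappa\in(0,1)$, then for every fixed $\xi\ge0$,*

$$\Phi_{\xi,\rm on}(\hat x)-\mathbb E\Phi_{\xi,\rm on}(\tilde x)\xrightarrow{P}0,\qquad \Phi_{\xi,\rm off}(\hat x)-\mathbb E\Phi_{\xi,\rm off}(\tilde x)\xrightarrow{P}0.$$

The next result shows that (A3) places no restriction on $H$ when the noise and the nonzero entries of $x_0$ are independent centered Gaussians, on any fixed support.

**Proposition 1.** *Let $x_*=0$, and let $w=y$ be a centered Gaussian vector, independent of $W$, with covariance at most $KI$. Suppose that (A2) holds and that (A1) holds with probability tending to one. Then (A3) holds along events of probability tending to one.*

**Remark.** Condition (A3) cannot be dropped. Take $M=0$, $x_0=x_*=0$, $w=\sqrt n\,\mathbf e_1$, $\lambda=2$ and $W_{ij}=\pm n^{-1/2}$. Then $\|A^Ty\|_\infty=1$, so $\hat x=0$. On the other hand, $\mathbb E\|\tilde x\|^2\ge cn$ by Lemma 2 below.

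The proofs are in Section 5.

## 4. Explicit Cases

### 4.1 Equal variances

Let $M=\gamma H$, $x_*=0$ and $s_{ij}=\epsilon^2/n$. Then $a,b,p,q$ are scalars. With $S$ the support of $\tilde x$, Step 3 of Lemma 2 gives

$$p=\frac{\epsilon^2}n\mathbb E\|\tilde x\|^2,\qquad q=\frac{\epsilon^2}n\mathbb E\|\tilde u\|^2,\qquad a=\frac{\epsilon^2}n\big(m-\mathbb E|S|\big),\qquad b=\frac{\epsilon^2}n\,\mathbb E\,\mathrm{tr}\Big(aI+\frac{\gamma^2H_S^TH_S}{1+b}\Big)^{-1}.$$

Averaging the objective in (1) would suggest the ridge weight $\epsilon^2m/n$. For every $H$, the true weight counts only the measurements left over after variable selection. The data term is also divided by $1+b$, and two noise terms appear.

### 4.2 Orthogonal columns

Suppose in addition that $H^TH=\delta I$, where $\delta=m/n\geq1$. Then (3) separates. With iid standard Gaussians $G_j$,

$$\tilde x_j=\frac1\Lambda\,\eta\Big(\frac{\gamma(H^Ty)_j}{1+b}+\omega G_j;\lambda\Big),\qquad \Lambda=a+\frac{\gamma^2\delta}{1+b},\qquad \omega^2=q+\frac{\gamma^2\delta p}{(1+b)^2}.$$

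Here $b=\epsilon^2\mathbb E|S|/(n\Lambda)$, and identity (11) below gives

$$\mathbb E\|\tilde u\|^2=\frac{\|y\|^2-\gamma y^TH\,\mathbb E\tilde x}{1+b}-\lambda\mathbb E\|\tilde x\|_1.$$

All predictions therefore reduce to one-dimensional Gaussian integrals.

### 4.3 Gaussian measurement matrix

In the model of [15], $m/n\to\delta$, $\|x_0\|^2/n\to\kappa$, and $z$ has iid $\mathcal N(0,\sigma_z^2)$ entries. The matrix $\Omega'=\epsilon H-\gamma\Omega$ is independent of $A$, and $H=\gamma A+\epsilon\Omega'$. So (2) holds with

$$M=0,\qquad s_{ij}=1/n,\qquad x_*=\gamma x_0,\qquad w=\epsilon\Omega'x_0+z,$$

and $\|w\|^2/m\to\sigma_z^2+\epsilon^2\kappa$. Put $\tau=\sqrt q/a$ and $\beta=2\sqrt q$. Then

$$\tilde x=\eta\Big(\gamma x_0+\tau h;\frac{2\lambda\tau}\beta\Big),\qquad \frac mn\tau^2=\frac{\|w\|^2}m+\frac{\mathbb E\|\tilde x-\gamma x_0\|^2}n,\qquad \beta=\frac{2\tau}n\big(m-\mathbb E|S|\big).$$

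These are the finite-$n$ stationarity equations of the scalar problem in [15]. Expanding the square gives

$$\mathrm{MSE}=\delta\tau^2-\sigma_z^2+\frac{2(\gamma-1)}n\mathbb E[\tilde x^Tx_0]+o_P(1),$$

which is the formula of [15, Theorem 1].

## 5. Proofs

We first prove a comparison theorem for strongly convex problems. We then show that the auxiliary problem of the LASSO is non-degenerate and stable. Finally, we use the comparison to build an approximate primal-dual solution of (1), and show that every minimizer is close to it.

Throughout, $j$ indexes the $n$ coordinates of $x$, $i$ the $m$ coordinates of $u$, and $l$ all $N=n+m$ coordinates of $(x,u)$. Thus $\alpha_j$ and $\alpha_i$ belong to different blocks of $\alpha\in\mathbb R^N$. We put

$$(\mathcal S\alpha)_i=\sum_js_{ij}\alpha_j,\qquad (\mathcal S\alpha)_j=\sum_is_{ij}\alpha_i.$$

Latała's inequality [26] bounds $\mathbb E\|W\|$ by a universal constant times $\max_l(\mathcal S\mathbf 1)_l^{1/2}+(\sum_{i,j}\mathbb EW_{ij}^4)^{1/4}$. Hence $\mathbb E\|W\|\le C$.

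### 5.1 A comparison theorem

Let $B\ge1$. Call finite functions $f$ on $\mathbb R^n$ and $\psi$ on $\mathbb R^m$ *$B$-regular* if they are $1/B$-strongly convex and their subgradients at any point $x$ have norm at most $B(\sqrt n+\|x\|)$. Let $\mathcal B=[-L_x,L_x]^n\times[-L_u,L_u]^m$, with $0<L_x,L_u\le\infty$. The Primary Optimization (PO) is

$$V_{\rm PO}=\min_x\max_u\ f(x)-\psi(u)-u^T(M+W)x,\qquad (x,u)\in\mathcal B.$$

Its saddle point $\zeta$ solves $0\in\mathcal T(\zeta)+\mathcal W\zeta$, where

$$\mathcal T(x,u)=\big(\partial f(x)-M^Tu,\ \partial\psi(u)+Mx\big)+N_{\mathcal B}(x,u),\qquad \mathcal W(x,u)=(-W^Tu,Wx),$$

and $N_{\mathcal B}$ is the normal cone. The operator $\mathcal T$ is maximal and $1/B$-strongly monotone, and $\mathcal W$ is skew-symmetric.

Let $G_{ij},G'_{ij}$ be iid standard Gaussians, independent of $W$. For $\alpha\in\mathbb R^N$ put

$$F_i(\alpha)=\sum_j\sqrt{s_{ij}}\,G_{ij}\alpha_j,\qquad F_j(\alpha)=\sum_i\sqrt{s_{ij}}\,G'_{ij}\alpha_i.$$

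For a random vector $Z=(X,U)$ and $\nu\ge0$, put $\alpha_l(Z)=(\mathbb EZ_l^2+\nu^2)^{1/2}$ and

$$\Gamma_\nu(X,U)=\mathbb E\sum_iU_iF_i(\alpha(Z))-\mathbb E\sum_jX_jF_j(\alpha(Z)),$$

$$\mathcal L_t(X,U)=\mathbb E\big[f(X)-\psi(U)-U^T(M+\sqrt t\,W)X\big]+\sqrt{1-t}\,\Gamma_\nu(X,U).$$

The Auxiliary Optimization (AO) is the min-max of $\mathcal L_0$ over $\mathcal B$-valued random vectors. Formulating an (AO) in $L^2$ is an idea used in [9], and $\Gamma_0$ is a coordinatewise version of the Gaussian terms in the block CGMT of [22].

Since $\|F(\alpha)\|_{L^2}\le C\|\alpha\|$, we have

$$|\Gamma_\nu(Z)-\Gamma_0(Z')|\le C\big(\|Z\|_{L^2}+\|Z'\|_{L^2}+\nu\sqrt n\big)\big(\|Z-Z'\|_{L^2}+\nu\sqrt n\big). \tag{5}$$

**Lemma 1 (Saddle points).** *Let $f,\psi$ be $B$-regular, $t\in[0,1)$ and $\nu\in(0,1]$. There is a random vector $Z_t=(X_t,U_t)$ with*

$$\sqrt{1-t}\,F(\alpha)\in\mathcal T(Z_t)+\sqrt t\,\mathcal WZ_t+d\circ Z_t,\qquad \alpha=\alpha(Z_t),\qquad d=(1-t)\mathcal Sr. \tag{6}$$

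*Here $r_l=\mathbb ER_{ll}$, and $R$ is the Jacobian of the solution of the inclusion with respect to its left side. We have $\mathbb E\|Z_t\|^4\le C_Bn^2$ and*

$$\mathbb E[G_{ij}U_{t,i}]=\sqrt{(1-t)s_{ij}}\;r_i\alpha_j,\qquad \mathbb E[G'_{ij}X_{t,j}]=\sqrt{(1-t)s_{ij}}\;r_j\alpha_i. \tag{7}$$

*For all $\mathcal B$-valued $(X,U)$ with finite fourth moments,*

$$\mathcal L_t(X_t,U)+\tfrac1{2B}\|U-U_t\|_{L^2}^2\le\mathcal L_t(Z_t)\le\mathcal L_t(X,U_t)-\tfrac1{2B}\|X-X_t\|_{L^2}^2. \tag{8}$$

*Proof.* Fix $\alpha\in[\nu,\Lambda]^N$ and $d\in[0,\Lambda]^N$. By Minty's theorem, the inclusion has a unique solution $Z$, which is a monotone $B$-Lipschitz function of the left side. So $\|R\|\le B$ and $R_{ll}\ge0$.

Gaussian integration by parts gives (7), which also shows that $r$ is continuous in $(\alpha,d)$. For large $\Lambda$, Brouwer's theorem gives a fixed point of

$$(\alpha,d)\mapsto\big(\min(\Lambda,\alpha(Z)),\ (1-t)\mathcal Sr\big).$$

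The set $\mathcal T(0)$ contains a vector of norm at most $2B\sqrt n$. Monotonicity therefore gives

$$\|Z\|^2/B+\sum_ld_lZ_l^2\le\sqrt{1-t}\,F(\alpha)^TZ+2B\sqrt n\,\|Z\|.$$

At the fixed point, the first term on the right has mean $\sum_ld_l\alpha_l^2\le\sum_ld_l(\mathbb EZ_l^2+\nu^2)$, and $d_l\le CB$. Hence $\mathbb E\|Z\|^2\le C_Bn$, so the truncation at $\Lambda$ is inactive when $\Lambda$ is large. Each $F_l$ now has variance at most $C_B$, and the same display gives the fourth moment bound.

By (7), the part of $\sqrt{1-t}\,\Gamma_\nu(X,U_t)$ that depends on $X$ is

$$\sum_jd_j\alpha_j(\mathbb EX_j^2+\nu^2)^{1/2}-\sqrt{1-t}\;\mathbb E\sum_jX_jF_j(\alpha).$$

This is convex in $X$. Its gradient at $X_t$ has entries $d_jX_{t,j}-\sqrt{1-t}F_j(\alpha)$. So (6) is the optimality condition for minimizing $\mathcal L_t(\cdot,U_t)$, and strong convexity gives the right inequality in (8). The left one is symmetric. ∎

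**Theorem 3 (Comparison).** *Let $f,\psi$ be $B$-regular and $\nu=1/n$. Suppose that $W$ is Gaussian or that $L_x,L_u\le n^{1/14}$. Let $(x',u')$ be the saddle point of the (PO), and let $(X',U')=Z_0$. Then*

$$\mathbb EV_{\rm PO}=\mathcal L_0(Z_0)+o(n).$$

*There is a coupling with $\mathbb E\|x'-X'\|=o(\sqrt n)$, and one with $\mathbb E\|u'-U'\|=o(\sqrt n)$. The errors are uniform for fixed $B$ and $K$.*

*Proof. Step 1: Gaussian $W$.* We interpolate with self-consistent parameters, in the spirit of [23]. Put $Z_1=(x',u')$, which also satisfies (8) and the moment bound, and let $V(t)=\mathcal L_t(Z_t)$. By (8),

$$(\mathcal L_{t'}-\mathcal L_t)(X_{t'},U_t)\le V(t')-V(t)\le(\mathcal L_{t'}-\mathcal L_t)(X_t,U_{t'}),$$

and the outer terms differ by at least $\|Z_t-Z_{t'}\|_{L^2}^2/B$. Both tend to zero as $t'\to t$. Thus $V$ is continuous on $[0,1]$, and $Z_t$ is continuous in $L^2$. Dividing by $t'-t$ gives, on $(0,1)$,

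$$V'(t)=-\frac{\mathbb E[U_t^TWX_t]}{2\sqrt t}-\frac{\Gamma_\nu(Z_t)}{2\sqrt{1-t}}.$$

Drop the subscript $t$. The vector $F(\alpha)$ has a density, so $R$ exists almost surely. Where it does,

$$\partial Z/\partial W_{ij}=-\sqrt t\,R(X_j\mathbf e_i-U_i\mathbf e_j).$$

Integration by parts and (7) yield

$$2V'(t)=\sum_{i,j}s_{ij}\,\mathbb E\big[R_{ii}(X_j^2-\alpha_j^2)-R_{jj}(U_i^2-\alpha_i^2)+(R_{ji}-R_{ij})U_iX_j\big].$$

The last term contributes at most $(C/n)\,\mathbb E[\|R\|_F\|Z\|^2]\le C_B\sqrt n$.

As a function of the underlying standard Gaussians, $Z$ has local Lipschitz constant at most $C_B(1+\|Z\|/\sqrt n)$. The gradient of $(\mathcal SZ^2)_l$ in $Z$ has norm at most $C\|Z\|/n$. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}(\mathcal SZ^2)_l\le C_B/n$. As $|R_{ll}|\le B$, the first two terms contribute at most $C_B(\sqrt n+n\nu^2)$. Hence $|V(1)-V(0)|\le C_B\sqrt n$.

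*Step 2: general $W$.* This is the Lindeberg argument of [10, Theorem 2.5]. Restrict $(x,u)$ to a grid of mesh at most $1/n$ in $\mathcal B$. This changes $\mathbb EV_{\rm PO}$ by $o(n)$, and the grid needs at most $\exp(Cn\log n)$ points.

Let $\Psi$ be the objective and $\beta=\log^2n$. Replace the min-max by

$$-\frac1\beta\log\sum_x\Big(\sum_u\exp(\beta\Psi(x,u))\Big)^{-1},$$

at a cost of $O(n/\log n)$. The third derivative of this function in $W_{ij}$ is at most $C\beta^2(L_xL_u)^3$ in absolute value, and $\sum_{i,j}\mathbb E|W_{ij}|^3\le C\sqrt n$. Replacing the entries one at a time by Gaussians of the same variance thus costs $O(n^{13/14}\log^4n)=o(n)$.

*Step 3: optimizers.* Let $\varphi$ be $\sqrt n$-Lipschitz on $\mathbb R^n$, and let $\rho\in(0,1)$. Put

$$\varphi_\rho(x)=\sup_{x''}\big[\varphi(x'')-\|x-x''\|^2/(2\rho)\big].$$

This function is $\sqrt n$-Lipschitz, $0\le\varphi_\rho-\varphi\le\rho n/2$, and $\varphi_\rho+\|\cdot\|^2/(2\rho)$ is convex. So $f+\theta\varphi_\rho$ is $2B$-regular for $\theta=\rho/(2B)$.

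The perturbation raises $\mathbb EV_{\rm PO}$ by at most $\theta\mathbb E\varphi_\rho(x')$. Let $X''$ be the minimizer of the perturbed (AO). By (8), the value of the (AO) rises by at least

$$\tfrac1{2B}\|X''-X'\|_{L^2}^2+\theta\mathbb E\varphi_\rho(X'')\ge\theta\mathbb E\varphi_\rho(X')-B\theta^2n/2.$$

Comparing values gives $\mathbb E\varphi(X')-\mathbb E\varphi(x')\le\rho n+o(n)/\theta$, uniformly in $\varphi$. Since $\rho$ is arbitrary, Kantorovich–Rubinstein duality gives the first coupling. Perturbing $\psi$ gives the second. ∎

### 5.2 Identifying the (PO) and the (AO)

In the variable $x-x_*$, problem (1) is the (PO) with no box and with

$$f_0(x)=\lambda\|x+x_*\|_1,\qquad \psi_0(u)=\tfrac12\|u\|^2-w^Tu.$$

Whenever $\psi=\psi_0$, monotonicity gives $0\le r_i\le1$.

The function $f_0$ is not strongly convex. So take $f=f_0+\vartheta\|\cdot\|^2/2$, $\nu=\vartheta$ and $t=0$ in Lemma 1. Write $a_j=d_j$, $b_i=d_i$, $F_i=\sqrt{p_i}g_i$, $F_j=\sqrt{q_j}h_j$ and $\tilde x=X+x_*$. Then (6) becomes

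$$(1+b)\circ U=w+\sqrt p\circ g-MX,\qquad v:=M^TU+\sqrt q\circ h-(a+\vartheta)\circ X\in\lambda\partial\|\tilde x\|_1, \tag{9}$$

$$(q,p)=\mathcal S\alpha^2,\qquad (a,b)=\mathcal Sr,\qquad r_i=\frac{\mathbb E[g_iU_i]}{\sqrt{p_i}},\qquad r_j=\frac{\mathbb E[h_jX_j]}{\sqrt{q_j}}. \tag{10}$$

For $\vartheta=0$ and $a,p,q>0$, these are exactly (3) and (4), with $U=\tilde u$.

### 5.3 Analysis of the (AO)

The key point of the next lemma is that the ridge weights are bounded below, whatever $M$ is.

**Lemma 2 (Non-degeneracy).** *There is $\vartheta_0=\vartheta_0(K)\in(0,1]$ such that every solution of (9)–(10) with $0\le\vartheta\le\vartheta_0$ has the following properties.*

1. *$\|Z\|_{L^2}\le C\sqrt n$, $\;c\le a_j,p_i,q_j\le C$, $\;b_i\le C$, and $\sum_ir_i\ge cn$.*
2. *Away from the origin, $\tilde x_j$ has a density bounded by $C$. For $e>0$, $\ \mathbb P(\tilde x_j=0,\ |v_j|\ge\lambda-e)\le Ce$.*
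3. *$\sum_ir_i=m-\mathbb E\|\tilde x\|_0+\vartheta\sum_jr_j$.*

*Proof. Step 1: norms.* Put

$$\sigma^2=\frac1n\sum_j\alpha_j^2,\qquad \tau^2=\frac1n\sum_i\alpha_i^2,\qquad \ell=\frac1n\mathbb E\|\tilde x\|_1.$$

Then $p_i\asymp\sigma^2$, $q_j\asymp\tau^2$ and $\tau\ge c\vartheta$. Since $r_i\le1$ and $\vartheta r_j\le1$, we have $a_j\le C$ and $\vartheta b_i\le C$. Multiply the two equations in (9) by $U$ and $X$, take expectations, add, and use (10):

$$\mathbb E\|U\|^2+\lambda\mathbb E\|\tilde x\|_1+\vartheta\mathbb E\|X\|^2=w^T\mathbb EU+x_*^T\mathbb Ev+\vartheta^2\Big(\sum_ja_j+\sum_ib_i\Big). \tag{11}$$

As $\|v\|_\infty\le\lambda$, it follows that $\tau,\ell\le C$.

For centered Gaussians $N_j$ of variance at most $C$, with any joint dependence, Cauchy–Schwarz gives

$$\Big|\mathbb E\sum_jN_jX_j\Big|=\Big|\mathbb E\sum_jN_j\tilde x_j\Big|\le(n\ell)^{1/2}\Big(\sum_j\mathbb EN_j^2|\tilde x_j|\Big)^{1/2}\le Cn\sqrt{\ell(1+\sigma)}.$$

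Use this with $N_j=h_j$ in the formula for $b$. Then multiply the first equation of (9) by $g$, and use it with $N_j=M_j^Tg$. We obtain

$$\tau\max_ib_i\le C\sqrt{\ell(1+\sigma)},\qquad \sigma\le C\tau+C\sqrt{\ell(1+\sigma)}.$$

Hence $\sigma\le C$.

Next, $r_i\le\alpha_i/\sqrt{p_i}$ gives $a_j\le C\tau/\sigma$. The definition of $v$ then gives $\|v\|_{L^2}\le C\tau\sqrt n$, so $\lambda\ell n=\mathbb Ev^T\tilde x\le C\tau n$. The last display now yields $\sigma+\tau\max_ib_i\le C\sqrt\tau$. By the first equation of (9), $\|w\|\le C\sqrt{\tau n}$. Thus $\tau\ge c$, $q_j\asymp1$ and $b_i\le C$.

*Step 2: one coordinate.* Fix $j$, and write $\bar a=a_j+\vartheta$ and $Y=w+\sqrt p\circ g$. Solve (9) with $\tilde x_j$ frozen at $0$ and its optimality condition removed. Let $\theta(Y)$ be the resulting value of $M_j^TU+\bar ax_{*j}$.

The function $\theta$ depends on $h$, but not on $h_j$. It is piecewise affine, and its derivative $\dot\theta$ in the direction $M_j$ lies in $[0,K^2]$. Freezing $\tilde x_j$ at $t$ amounts to replacing $Y$ by $Y-tM_j$. Therefore, for $t\ge0$,

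$$\tilde x_j>t\iff\sqrt{q_j}\,h_j>\lambda+\bar at-\theta(Y-tM_j).$$

Let $\phi_j$ be the $\mathcal N(0,q_j)$ density. Then $\tilde x_j$ has on $(0,\infty)$ the density

$$\pi_j(t)=\mathbb E\Big[\phi_j\big(\lambda+\bar at-\theta(Y-tM_j)\big)\big(\bar a+\dot\theta(Y-tM_j)\big)\Big]\le C. \tag{12}$$

The negative half-line is treated in the same way.

Also, $\tilde x_j=0$ exactly when $|\sqrt{q_j}h_j+\theta(Y)|\le\lambda$, and then $v_j=\sqrt{q_j}h_j+\theta(Y)$. This proves assertion 2 and shows that $\mathbb P(\tilde x_j\ne0)\ge c$. With the density bound we get $\mathbb EX_j^2\ge c$, and so $p_i\asymp1$.

*Step 3: a trace identity.* Almost surely $|v_j|<\lambda$ off the support $S$ of $\tilde x$, so the support and signs are locally constant. Put $D_a=\mathrm{diag}(a+\vartheta)_S$ and $D_b=\mathrm{diag}(1+b)$. Differentiating (9), the diagonal blocks of $R$ are

$$R^u=(D_b+M_SD_a^{-1}M_S^T)^{-1},\qquad R^x=(D_a+M_S^TD_b^{-1}M_S)^{-1},$$

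the second being extended by zero off $S$. For $P=D_b^{-1/2}M_SD_a^{-1/2}$,

$$\mathrm{tr}(D_bR^u)-\mathrm{tr}(D_aR^x)=\mathrm{tr}(I+PP^T)^{-1}-\mathrm{tr}(I+P^TP)^{-1}=m-|S|.$$

Take expectations and use $\sum_ib_ir_i=\sum_ja_jr_j$. This gives assertion 3.

*Step 4: the ridge weights.* Fix $T\ge1$ and let $0<t\le T$. Since $p_i\ge c$, the likelihood ratio of $Y-tM_j$ with respect to $Y$ has second moment at most $C_T$. Moreover, for every real $\theta$,

$$\phi_j(\lambda+\bar at-\theta)^2\le C_T\int_{-\lambda}^\lambda\phi_j(s-\theta)\,ds,$$

because $(s-\theta)^2\le2(\lambda+\bar at-\theta)^2+C_T$ for $|s|\le\lambda$.

At $\theta=\theta(Y)$, the integral is the probability that $\tilde x_j=0$, given all variables other than $h_j$. On that event, $\dot\theta(Y)=M_j^TR^uM_j$ almost surely. Applying Cauchy–Schwarz to (12) gives

$$\pi_j(t)\le C\bar a+C_T\big(\mathbb E[\dot\theta(Y)1_{\{\tilde x_j=0\}}]\big)^{1/2}\le C\bar a+C_T\big(M_j^T\,\mathbb E[R^u]\,M_j\big)^{1/2}.$$

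The same bound holds on $[-T,0)$.

Put $\bar r=\frac1n\sum_ir_i\le K$. Then $a_j\asymp\bar r$ and $\sum_jM_j^T\mathbb E[R^u]M_j\le K^2n\bar r$. Use assertion 3, and count the coordinates with $|\tilde x_j|>T$ by Markov's inequality:

$$m-n\bar r\le\mathbb E\|\tilde x\|_0\le n\ell/T+C_Tn\big(\sqrt{\bar r}+\vartheta\big).$$

Choose $T=T(K)$ with $n\ell/T\le m/2$, and then choose $\vartheta_0$ small. This forces $\bar r\ge c$. ∎

**Existence in Theorem 1.** Fix $n$ and let $\vartheta\downarrow0$. By Lemma 2, the parameters stay in a compact set on which $a,p,q\ge c$. On this set the solution of (9) is continuous in $L^2$ as a function of the parameters and $\vartheta$. So any limit point solves (4).

From now on, $Z=(X,U)$, $v$, $\alpha$ and $r$ belong to a fixed solution with $\vartheta=0$. Since $a_j\ge c$, both $Z$ and $v$ are $C$-Lipschitz in $(g,h)$. In particular, their coordinates have bounded central fourth moments.

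Let $\mathcal L^v$ be $\mathcal L_0$ with $\nu=0$, $\psi=\psi_0$, and $f(X')$ replaced by $v^TX'$. Substituting (7) and (9) gives, for all square-integrable $X'$ and $U'$,

$$\mathcal L^v(X',U)-\mathcal L^v(X,U)=\sum_ja_j\big(\alpha_j\|X'_j\|_{L^2}-\mathbb EX_jX'_j\big), \tag{13}$$

$$\mathcal L^v(X,U)-\mathcal L^v(X,U')=\tfrac12\|U-U'\|_{L^2}^2+\sum_ib_i\big(\alpha_i\|U'_i\|_{L^2}-\mathbb EU_iU'_i\big). \tag{14}$$

All summands are nonnegative, and (14) is at most $C\|U-U'\|_{L^2}^2$. For real $e$, put $U^e=U+e\sqrt p\circ g$.

**Lemma 3 (Stability).** *Let $0<\Delta\le c$ and $\nu^2\le\Delta$. Let $Z'=(X',U')$ be square-integrable, with*

$$\mathbb E[G_{ij}U'_i]=\sqrt{s_{ij}}\,r'_i\alpha'_j,\qquad r'_i\in[0,1],\qquad \alpha'_j=(\mathbb E(X'_j)^2+\nu^2)^{1/2}.$$

*If*

$$\mathcal L^v(X',U^e)\le\mathcal L^v(X,U')+\Delta n\quad\text{for all }|e|\le1, \tag{15}$$

*then $\|Z-Z'\|_{L^2}\le C\Delta^{1/4}\sqrt n$.*

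*Proof.* Taking $e=0$ shows that (13) and (14) are each at most $\Delta n$. In particular $\|U-U'\|_{L^2}^2\le2\Delta n$. Bessel's inequality for the $G_{ij}$ then gives

$$\sum_{i,j}(r_i\alpha_j-r'_i\alpha'_j)^2\le C\Delta n^2.$$

Lemma 2 gives $\sum_ir_i^2\ge cn$. So $\rho=\sum_ir_ir'_i/\sum_ir_i^2$ lies in $[0,C]$, and projecting on the vector $(r_i)$ yields $\sum_j(\alpha_j-\rho\alpha'_j)^2\le C\Delta n$. Since $\nu^2\le\Delta$ and $a_j\ge c$,

$$\|X-\rho X'\|_{L^2}^2=\sum_j\big(\alpha_j-\rho\|X'_j\|_{L^2}\big)^2+2\rho\sum_j\big(\alpha_j\|X'_j\|_{L^2}-\mathbb EX_jX'_j\big)\le C\Delta n.$$

It remains to show that $\rho$ is close to $1$. By (13)–(15), $\mathcal L^v(X',U^e)-\mathcal L^v(X',U)\le\Delta n$. Multiply by $\rho$ and use the positive homogeneity of $\Gamma_0$ in its first argument:

$$\mathcal L^v(\rho X',U^e)-\mathcal L^v(\rho X',U)+(1-\rho)\,\mathbb E[\psi_0(U^e)-\psi_0(U)]\le C\Delta n.$$

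By (5), replacing $\rho X'$ with $X$ costs at most $C\sqrt\Delta\,n$. By (14), the first difference is then at least $-Ce^2n$. Finally,

$$\mathbb E[\psi_0(U^e)-\psi_0(U)]=e\sum_ip_ir_i+O(e^2n),\qquad \sum_ip_ir_i\ge cn.$$

The choices $e=\pm\Delta^{1/4}$ give $|1-\rho|\le C\Delta^{1/4}$, and the lemma follows. ∎

**Uniqueness in Theorem 1.** Let $Z',v'$ come from a second solution, realized on the same $G,G'$. Identities (13) and (14) for that solution give $\mathcal L^{v'}(X',U^e)\le\mathcal L^{v'}(X,U')$. Since $(v-v')^T(X'-X)\le0$, condition (15) holds for every $\Delta>0$. Hence $Z'=Z$, and the parameters agree by (7) and (10).

### 5.4 Applying the comparison theorem

Fix a small $e_0\in(0,\lambda)$, and put $\chi(t)=(|t|-\lambda+e_0)_+/e_0$. Let $k_0=\mathbb E\|\tilde x\|_0+C_1e_0n$. By Lemma 2, there are $C_1$ and $c_0\in(0,1)$, depending only on $K$, such that for all small $e_0$,

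$$\mathbb E\sum_j\chi(v_j)\le k_0-e_0n,\qquad k_0\le m-3c_0n.$$

Define the compact convex set

$$\mathcal C=\Big\{v':\ \|v'\|_\infty\le\lambda,\ \sum_j\chi(v'_j)\le k_0\Big\}.$$

It contains $0$, and $\mathbb P(v\in\mathcal C)\to1$ by Gaussian concentration.

**Lemma 4 (An approximate primal-dual solution).** *Assume (A3), and fix a small $\mu>0$. There are random vectors $x'$, $u'$ and $v'\in\mathcal C$, and a coupling of $W$ with $X$, such that*

$$\mathcal E=\frac{\|x'-X\|+\|w-Ax'-u'\|+\|A^Tu'-v'\|}{\sqrt n}+\frac{\lambda\|x'+x_*\|_1-v'^T(x'+x_*)}n$$

*satisfies $\limsup_n\mathbb P(\mathcal E>\mu^{1/8})\le C\mu^{1/8}$.*

*Proof.* Let $f_{\mathcal C}(x)=\max_{v'\in\mathcal C}v'^Tx$. Consider the (PO) with $\psi=\psi_0$ and

$$f(x)=f_{\mathcal C}(x+x_*)+\mu\|x\|^2/2.$$

These functions are $C/\mu$-regular. Let $\zeta=(x',u')$ be the saddle point, and let $v'\in\partial f_{\mathcal C}(x'+x_*)\subset\mathcal C$ be the subgradient in its optimality condition. Write $L_l$ for $L_x$ or $L_u$ as appropriate, and put $J=\{l:|\zeta_l|=L_l\}$.

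*Step 1: choice of the box.* If $W$ is Gaussian, use no box, so that $J=\emptyset$. Otherwise let $L_x$ and $L_u$ range over the powers of two in $[2n^{1/15},n^{1/14}]$. We always have $0\le V_{\rm PO}\le Cn$.

By strong convexity, halving $L_x$ raises $V_{\rm PO}$ by at least $\frac\mu8\sum_{j\in J}L_x^2$. Likewise, halving $L_u$ lowers it by at least $\frac18\sum_{i\in J}L_u^2$. These differences telescope. Averaging over all pairs gives a deterministic pair $(L_x,L_u)$ with

$$\mathbb E\sum_{l\in J}L_l^2\le\frac{Cn}{\mu\log n}=o(n). \tag{16}$$

*Step 2: the (AO) is close to $Z$.* Let $Z'$ solve the corresponding (AO), with $\nu=1/n$. By (A3) and the central moment bounds, projecting $(X,U^e)$ on the box moves it by $o(\sqrt n)$ in $L^2$, uniformly in $|e|\le1$.

Use the projections as test points in (8). Then remove the projections and set $\nu=0$, which costs $o(n)$ by (5) and regularity. Also,

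$$\mathbb Ef(X')\ge\mathbb E\big[v^T(X'+x_*)1_{\{v\in\mathcal C\}}\big]\ge\mathbb E\,v^T(X'+x_*)-o(n),$$

$$\mathbb Ef(X)\le\mathbb E\,v^T(X+x_*)+C\mu n.$$

So (15) holds with $\Delta=C\mu$ for large $n$. By Lemma 3 and Theorem 3, on an extension of the space of $W$ there are two copies $Z^{(1)},Z^{(2)}$ of $Z$ with

$$\mathbb E\|x'-X^{(1)}\|+\mathbb E\|u'-U^{(2)}\|\le C\mu^{1/4}\sqrt n. \tag{17}$$

We use $X^{(1)}$ as the $X$ in $\mathcal E$.

The numerator of the last term of $\mathcal E$ is the value at $x'$ of $\lambda\|\cdot+x_*\|_1-f_{\mathcal C}(\cdot+x_*)$. This function is $2\lambda\sqrt n$-Lipschitz and vanishes at $X$ when $v\in\mathcal C$. So (17) controls this term too.

*Step 3: the residuals.* Off $J$, the optimality conditions give $(w-Ax'-u')_i=0$ and $(A^Tu'-v')_j=\mu x'_j$. By (17), $\mathbb E\|\mu x'\|\le C\mu\sqrt n$. This settles the Gaussian case.

On $J$, the vectors $u'$ and $v'$ have norm $o_P(\sqrt n)$ by (16). In $w-Mx'$ and $M^Tu'$, replace $x'$ and $u'$ by their copies, at the cost given in (17). By (9), the resulting coordinates are bounded linear combinations of the corresponding coordinates of $Z,g,h,v$. Each of these vectors has expected squared norm $o(n)$ on $J$. For the centered parts, this follows from Cauchy–Schwarz, bounded fourth moments and $\mathbb E|J|=o(n)$. For the means, it follows from (A3), $\|v\|_\infty\le\lambda$ and $n^{2/15}\mathbb E|J|=o(n)$.

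It remains to bound $\mathcal W\zeta$ on $J$. We use a leave-one-out argument, as in [24]. Let $\zeta^{(l)}$ be the saddle point after row and column $l$ of $\mathcal W$ are set to zero, and put $N_l=(\mathcal W\zeta^{(l)})_l$. The vector $\zeta^{(l)}$ is independent of that row and has norm at most $C_\mu\sqrt n$. Hence $\mathbb EN_l^4\le C_\mu$.

Strong monotonicity gives $\mu\|\zeta-\zeta^{(l)}\|\le|N_l|+\|W\|L_l$. Therefore

$$|(\mathcal W\zeta)_l|\le C_\mu(1+\|W\|)^2(|N_l|+L_l).$$

Since $N_l^2\le L_l^2+N_l^4/L_l^2$, (16) implies $\sum_{l\in J}(\mathcal W\zeta)_l^2=o_P(n)$.

Thus $\mathcal E$ is at most $o_P(1)$ plus a nonnegative variable of mean at most $C\mu^{1/4}$. Markov's inequality finishes the proof. ∎

### 5.5 Returning to the LASSO

We need a lower bound for $A$ on sparse vectors. The proof follows the net argument of [25].

**Lemma 5.** *For each $B\ge1$ there is $t=t(B,K)>0$ with the following property. With probability tending to one, either $\|A\|>B$, or $\|Ax\|\ge t\|x\|$ for all $x$ with $\|x\|_0\le m-c_0n$.*

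*Proof.* For a unit vector $x$, the variables $Y_i=\sqrt n(Ax)_i$ are independent, with variances in $[1/K,K]$ and bounded central fourth moments. The Paley–Zygmund inequality, applied to their symmetrizations, gives $\mathbb P(|Y_i|\le c)\le1-c$. Hence $\mathbb P(\|Ax\|\le c_1)\le\exp(-c_1n)$ for some $c_1>0$.

Put $\rho=c_1/(8B)$. For small $\theta=\theta(B,K)$, the $\theta n$-sparse unit vectors have a $\rho$-net of size at most $\exp(c_1n/2)$. So on $\{\|A\|\le B\}$, outside an event of vanishing probability, $\|Ax\|\ge c_1/2$ for every unit $x$ within $2\rho$ of such a vector.

For any other unit $x$, the entries with $|x_j|\le(\theta n)^{-1/2}$ have norm at least $\rho$. Condition on the columns of $W$ belonging to the remaining entries. The Berry–Esseen theorem gives $\mathbb P(|Y_i|\le s)\le C_B(s+n^{-1/2})$ for all $s>0$. For fixed $t$ and large $n$, it follows that $\mathbb E\exp(-Y_i^2/t^2)\le C_Bt$. Thus

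$$\mathbb P(\|Ax\|\le2t)\le\exp(4n)(C_Bt)^m.$$

The vectors of this second kind with $\|x\|_0\le m-c_0n$ contain a $t/B$-net of themselves of size at most $2^n(CB/t)^{m-c_0n}$. The union bound is at most $C_B^nt^{c_0n}$, which tends to zero for small $t$. ∎

**Proof of Theorem 1.** Existence and uniqueness were shown in Section 5.3. The passage from an approximate solution to an exact one adapts an argument of [5].

Work on the event where $\|A\|\le B$ and the bound of Lemma 5 holds. Below, $C'$ depends on $B$, $e_0$ and $K$, but not on $\mu$. Put $\bar x=x'+x_*$, $D=\hat x-\bar x$ and $d=\|D\|/\sqrt n$. Comparing the objective of (1) at $\hat x$ and $\bar x$ gives

$$\tfrac12\|AD\|^2+\big(\lambda\|\hat x\|_1-v'^T\hat x\big)\le\big(\lambda\|\bar x\|_1-v'^T\bar x\big)+\big(A^T(w-Ax')-v'\big)^TD\le C'\mathcal E(1+d)n.$$

Let $J_0=\{j:\chi(v'_j)>1-c_0/K\}$. Since $v'\in\mathcal C$, we have $|J_0|\le m-2c_0n$. Off $J_0$ we have $|v'_j|\le\lambda-e_0c_0/K$. So the two brackets containing $\lambda$ control the $\ell_1$ norms of $\hat x$ and $\bar x$ off $J_0$, and

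$$\|AD\|^2+\|D_{J_0^c}\|_1\le C'\mathcal E(1+d)n.$$

Form $J_1$ by adding to $J_0$ the indices of the $\lfloor c_0n\rfloor$ largest remaining $|D_j|$, or all of them if fewer remain. Then

$$\|D_{J_1^c}\|\le C\|D_{J_0^c}\|_1/\sqrt n,\qquad t\|D_{J_1}\|\le\|AD\|+B\|D_{J_1^c}\|,$$

the second by Lemma 5. Therefore $d\le C'\big(\sqrt{\mathcal E(1+d)}+\mathcal E(1+d)\big)$. For small $\mathcal E$, every minimizer thus satisfies

$$\|\hat x-\bar x\|+\|\hat x-\tilde x\|\le C'\sqrt{\mathcal En}. \tag{18}$$

We have $\mathbb P(\|A\|>B)\le C/B$. Given $e>0$, choose $B$ large and then $\mu$ small. By Lemma 4, for all large $n$ there is a coupling under which $\|\hat x-\tilde x\|\le e\sqrt n$ for all minimizers, with probability at least $1-e$. A diagonal choice gives the first limit.

The second limit follows because $\|\tilde x-x_0\|$ is $C$-Lipschitz in $(g,h)$ and has mean $O(\sqrt n)$. ∎

**Proof of Theorem 2.** Let $\hat v=A^T(y-A\hat x)$. Then $\chi(\hat v_j)=1$ on the support of $\hat x$. By (18), $\|\hat v-v'\|\le C'\sqrt{\mathcal En}$. Hence

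$$\|\hat x\|_0\le\sum_j\chi(\hat v_j)\le k_0+C'\sqrt{\mathcal E}\,n.$$

Choosing $e_0$, then $B$, then $\mu$ gives

$$\|\hat x\|_0\le\mathbb E\|\tilde x\|_0+o_P(n). \tag{19}$$

Next, for any deterministic index set $I$, the sum $\sum_{j\in I}1_{\{|\tilde x_j|>\xi\}}$ is within $o_P(n)$ of its mean. Indeed, replacing the indicator by $\min(1,(|\tilde x_j|-\xi)_+/e)$ costs at most $Cen$ in $L^1$, by Lemma 2. The new sum has variance at most $Cn/e^2$.

Now use the coupling of Theorem 1, and consider the indices with $\tilde x_j\ne0$. Suppose that $\hat x_j$ and $\tilde x_j$ differ in sign, or that exactly one of them exceeds $\xi$ in absolute value. Then either $|\hat x_j-\tilde x_j|>e$, or $|\tilde x_j|$ is within $e$ of $0$ or $\xi$. The first case occurs $o_P(n)$ times, and the second at most $Cen$ times in expectation. Since $e$ is arbitrary, there are $o_P(n)$ such indices.

The support of $\hat x$ thus contains all but $o_P(n)$ elements of the support of $\tilde x$. By (19) and the concentration of $\|\tilde x\|_0$, it contains only $o_P(n)$ further indices. Both assertions follow. ∎

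**Proof of Proposition 1.** Fix parameters with $a,p,q\in[c/2,2C]$ and $b\in[0,2C]$ entrywise, where $c,C$ are as in Lemma 2. The map $y\mapsto\mathbb E_{g,h}(\tilde x,\tilde u)$ is odd, and Lipschitz with a constant depending only on $K$. So its coordinates are centered and uniformly sub-Gaussian.

By Lemma 2, each of the vectors $a,b,p,q$ solving (4) is a fixed constant times a convex combination of $0$ and the rows or columns of $(ns_{ij})$. Following Maurey, sample $\lceil\log^3n\rceil$ terms from each combination. Hoeffding's inequality shows that some sample average is within $C/\log n$ of it in sup norm. Hence a deterministic family of at most $\exp(C\log^4n)$ parameter choices approximates every possible solution to this accuracy.

By a union bound, with probability tending to one, all coordinates of $\mathbb E_{g,h}(\tilde x,\tilde u)$ are at most $C\log^2n$ in absolute value throughout this family. By strong monotonicity, changing the parameters by $C/\log n$ moves $(\tilde x,\tilde u)$ by at most $C\sqrt n/\log n$ in $L^2$. So the true mean vector is within $o(\sqrt n)$ of a vector of sup norm $O(\log^2n)$. This implies (A3). ∎

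## 6. Conclusion

For every measurement matrix of bounded norm, independent errors in the matrix turn the LASSO into a randomly perturbed elastic net with a ridge weight bounded away from zero. This determines the mean squared error, the sign pattern and the support recovery rates, with no further condition for Gaussian errors and under (A3) otherwise. The results are asymptotic, and they require all error variances to be of order $1/n$. Convergence rates and the regime of vanishing uncertainty are not treated here.
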